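# The objective spaces that admit a coderivative criterion for error bounds in finitely many variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ha estimated the error bound modulus of a sublevel set of a compact-valued map between Asplund spaces in terms of the Mordukhovich coderivative. For maps of finitely many variables, we determine the objective spaces in which this estimate holds for every ordering cone and every equivalent norm. For locally Lipschitz single-valued maps they are exactly the Gelfand–Phillips spaces. For upper semicontinuous maps with nonempty compact values they are exactly the spaces in which every bounded sequence of functionals on finite-dimensional subspaces has a subsequence with weak\* convergent extensions. The two classes differ: we construct a space of continuous functions in which the estimate holds for all locally Lipschitz single-valued maps of finitely many variables and fails for a Lipschitz map of one variable whose values are polytopes.

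**Key Words:** Error bound, metric subregularity, set-valued optimization, coderivative, super efficient solution, Gelfand–Phillips property, weak\* extensibility.

**Mathematics subject classifications (MSC 2020):** 49J53, 90C29, 46B26

## 1 Introduction

Let $F$ be a map with nonempty compact values from a Banach space $X$ into a Banach space $Y\neq\{0\}$ ordered by a closed pointed convex cone $K$. Given $\bar y\in Y$, put
$$S:=\{x\in X\mid \bar y\in F(x)+K\},\qquad g(x):=\min_{y\in F(x)}\Delta(y-\bar y),$$
where $\Delta(y):=d(y;-K)-d(y;Y\setminus(-K))$ is the Hiriart-Urruty signed distance. The *global error bound* $\sigma(F)$ is the supremum of the $\tau\ge0$ for which
$$\tau d(x;S)\le [g(x)]^+\quad\text{for all }x\in X,$$
with $\sigma(F)=0$ if $S=\emptyset$. Let $V(x)$ be the set of points at which the minimum defining $g(x)$ is attained. With $D_M^*F$ the Mordukhovich coderivative, put
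$$m(x):=d\Big(0;\bigcap_{y\in V(x)}\ \bigcup_{y^*\in\partial\Delta(y-\bar y)}D_M^*F(x,y)(y^*)\Big),$$
where the distance to the empty set is $+\infty$. By Ha [10, Theorem 4.4],
$$\sigma(F)\ \ge\ \mu(F):=\inf_{x\notin S}m(x)\tag{1}$$
when $X$ and $Y$ are Asplund spaces, $F$ is closed and $K$-upper semicontinuous, and $V$ is lower semicompact. Local versions give metric subregularity at efficient solutions.

The assumption on $Y$ excludes $C_{[0,1]}$, $L^1_{[0,1]}$ and $L^\infty_{[0,1]}$, which carry the usual examples of cones with interior points or with bounded bases. *Our purpose* is to find how far it can be relaxed when $X=\mathbb R^n$.

We obtain three *main results*. The definitions are given in Section 2.

1. Inequality (1) holds for all upper semicontinuous (u.s.c.) maps on $\mathbb R^n$ with nonempty compact values, all cones and all equivalent norms on $Y$ if and only if $Y$ is *finitely weak\* extensible* (Theorem 4.1). This class contains all separable spaces and all $L^1$-spaces.

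2. Inequality (1) holds for all locally Lipschitz single-valued maps on $\mathbb R^n$, all cones and all equivalent norms on $Y$ if and only if $Y$ is a *Gelfand–Phillips space* (Theorem 4.4).

3. The two conditions are different. There is a Gelfand–Phillips space $C(\Omega)$ in which, for the usual norm and order, (1) fails for a Lipschitz map whose values are polytopes (Theorem 5.1).

Each counterexample is a Lipschitz map of one variable with $\mu(F)>0$. It has a super efficient solution at which neither an error bound nor metric subregularity holds with any Hölder exponent. In the first two results, necessity is proved with a cone and an equivalent norm of our choice. We do not treat infinite-dimensional $X$, or maps that are only $K$-u.s.c.

The *method* rests on one observation. Compactness provides approximate multipliers in every Banach space, and the task is to replace them by a weak\* convergent sequence. A Lipschitz single-valued map tests the replacement on an equicontinuous family, which duality reduces to one vector at a time. A set-valued map can test it on subspaces of unbounded dimension.

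Later criteria in terms of Fréchet or Mordukhovich coderivatives also use the Asplund property [7, 12]. For arbitrary closed sets, the underlying calculus characterizes this property [16]; see [19] for characterizations through metric subregularity. Outside Asplund spaces one usually turns to larger constructions, such as Ioffe's [11]. The closest work known to us is that of Mordukhovich and Nghia [15] on Lipschitz single-valued cone constraints in an arbitrary Banach space, where limits are taken along nets or the dual ball is assumed weak\* sequentially compact. Borwein and Fitzpatrick [4] showed that sequential limits can be too small without such compactness. Our contribution is the two exact conditions and their separation. The first condition is a finite-dimensional variant of the weak\* extensibility of Mordukhovich and Wang [17]. Castillo, González and Papini [6] studied its separable variant and showed that it implies the Gelfand–Phillips property.

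Section 2 collects definitions and known facts. Section 3 proves sufficiency, Section 4 proves necessity, and Section 5 constructs the separating space.

## 2 Preliminaries

### 2.1 Coderivatives and error bounds

All spaces are real. The space $\mathbb R^n$ has the Euclidean norm $|\cdot|$ and closed unit ball $\mathbb B$, and products have the sum norm. The cone of functionals that are nonnegative on $K$ is $K^+$. For sets of integers, $I\subset^*J$ means that $I\setminus J$ is finite.

The function $\Delta$ is sublinear and Lipschitz of rank 1, and $\Delta(y)\le0$ iff $y\in-K$. Its subgradients belong to $K^+$, and they are nonzero if $\operatorname{int}K\ne\emptyset$ [10, Propositions 2.7 and 2.8].

From now on $F:\mathbb R^n\rightrightarrows Y$ is u.s.c. with nonempty compact values. The part of its graph $\operatorname{gr}F$ over any compact set is then compact, $g$ is lower semicontinuous, and $S=[g\le0]$. Lipschitz continuity of $F$ refers to the Hausdorff distance.

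A value $\bar y\in F(\bar x)$ is *Pareto efficient* if $(F(\mathbb R^n)-\bar y)\cap(-K)=\{0\}$. It is *super efficient* if $\operatorname{cl}\operatorname{cone}(F(\mathbb R^n)-\bar y)\cap(\mathbb B_Y-K)$ is bounded.

For a point $p$ of a closed set $G$ and $\varepsilon\ge0$, let
$$N_\varepsilon(p;G):=\Big\{p^*\ \Big|\ \limsup_{q\to p,\ q\in G}\frac{\langle p^*,q-p\rangle}{\|q-p\|}\le\varepsilon\Big\}.$$
The *Mordukhovich normal cone* $N_M(p;G)$ consists of the weak\* limits of sequences $p_j^*\in N_{\varepsilon_j}(p_j;G)$, where $p_j\to p$ in $G$ and $0<\varepsilon_j\to0$. This is the standard definition in Banach spaces [14, Definition 1.1]. In Asplund spaces it agrees with the one in [10]. The coderivative, called the normal coderivative in [14], is
$$D_M^*F(x,y)(y^*):=\{x^*\mid(x^*,-y^*)\in N_M((x,y);\operatorname{gr}F)\}.$$

We write $\partial_Fg$ for the Fréchet subdifferential. The next statement is a form of the usual scalar criterion, cf. [1].

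**Proposition 2.1.** *Let $\tau>0$ and $0<g(x_0)<\tau d(x_0;S)$. Then there are $x$ and $x^*\in\partial_Fg(x)$ with*
$$|x-x_0|<d(x_0;S),\qquad 0<g(x)\le g(x_0),\qquad |x^*|<\tau.$$

*Proof.* Take $r<d(x_0;S)$ and $\delta>0$ with $g(x_0)+\tau\delta<\tau r$. Minimize $g(x)+\tau(|x-x_0|^2+\delta^2)^{1/2}$ on $x_0+r\mathbb B$. Since $g>0$ there, the minimizer is an interior point. The gradient of the second term has norm less than $\tau$. $\square$

### 2.2 Two properties of Banach spaces

A bounded subset of $Y$ is *limited* if every weak\* null sequence in $Y^*$ tends to zero uniformly on it. The space $Y$ is a *Gelfand–Phillips space* if all its limited sets are relatively compact. Equivalently, $Y$ contains no normalized sequence that is both weakly null and limited [5, 9]. The unit vectors of $l^\infty$ form such a sequence by Phillips's lemma [8, Chapter VII]. Hence a Gelfand–Phillips space contains no copy of $l^\infty$.

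**Definition 2.2.** *We call $Y$ finitely weak\* extensible if, for all finite-dimensional subspaces $E_k\subset Y$ and every bounded sequence $(z_k^*)$ in $Y^*$, there are $k_1<k_2<\cdots$ and a weak\* convergent sequence $(y_j^*)$ in $Y^*$ such that $y_j^*=z_{k_j}^*$ on $E_{k_j}$.*

**Proposition 2.3.** *(a) $Y$ is a Gelfand–Phillips space iff the condition of Definition 2.2 holds for one-dimensional $E_k$.*

*(b) Separable spaces, Asplund spaces and Banach lattices with order continuous norm are finitely weak\* extensible.*

*Proof.* (a) A normalized sequence $(v_k)$ fails to be both weakly null and limited iff $\langle y_j^*,v_{k_j}\rangle$ has a nonzero limit for some subsequence and some weak\* convergent $(y_j^*)$. After rescaling the $y_j^*$ and passing to a further subsequence, this says that any bounded sequence of values can be prescribed at the points $v_{k_j}$.

(b) Separable, Asplund and weakly compactly generated spaces have weak\* sequentially compact dual balls [8, Chapter XIII], so we may take $y_j^*=z_{k_j}^*$. In an order continuous lattice, all $E_k$ lie in the closed ideal generated by one element. This ideal is weakly compactly generated and is the range of a projection $P$ [13, Sections 1.a and 1.b]. Take a weak\* convergent subsequence of $(z_k^*\circ P)$. $\square$

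## 3 Sufficient conditions on the objective space

**Theorem 3.1.** *Let $F:\mathbb R^n\rightrightarrows Y$ be u.s.c. with nonempty compact values. Then $\sigma(F)\ge\mu(F)$ in each of the following cases.*

*(i) $Y$ is finitely weak\* extensible.*

*(ii) $Y$ is a Gelfand–Phillips space, and $F$ is single-valued and locally Lipschitz.*

We prepare the proof with three propositions. Fix $x_0^*\in\partial_Fg(x_0)$ and $y_0\in V(x_0)$. Write $G:=\operatorname{gr}F$ and $p_0:=(x_0,y_0)$. Let $Z$ be the closed linear span of the compact set $F(x_0+\mathbb B)$, so that $Z$ is separable.

**Proposition 3.2.** *In every Banach space $Y$ there exist $y^*\in\partial\Delta(y_0-\bar y)$, points $p_k=(x_k,y_k)\to p_0$ in $G$, functionals $z_k^*\in\mathbb B_{Y^*}$ and numbers $0<\varepsilon_k\to0$ such that*
$$(x_0^*,-z_k^*)\in N_{\varepsilon_k}(p_k;G),\qquad z_k^*\to y^*\ \text{ pointwise on }Z.\tag{2}$$

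*Proof.* Put $\varphi(y):=\Delta(y-\bar y)$ and fix $k$. On $G$ we have $\varphi(y)\ge g(x)$, with equality at $p_0$. Hence, for some $r\in\,]0,1/k[$,
$$\varphi(y)-\langle x_0^*,x-x_0\rangle+\tfrac1k\|p-p_0\|\ge\varphi(y_0)$$
for all $p=(x,y)$ in the compact set $G':=\{p\in G\mid\|p-p_0\|\le r\}$.

Let $\eta:=r/(2k)$. Choose continuous affine minorants $\psi_1,\dots,\psi_l$ of $\varphi$ whose maximum is at least $\varphi-\eta/2$ on the projection of $G'$ to $Y$. For large $a$, the function
$$\psi:=\frac1a\log\Big(\frac1l\sum_{i=1}^l\exp(a\psi_i)\Big)$$
is at least $\varphi-\eta$ on this projection. It is convex and continuously differentiable, and $\psi\le\varphi$ on $Y$.

Let $p_k$ minimize $\psi(y)-\langle x_0^*,x-x_0\rangle+\frac2k\|p-p_0\|$ on $G'$. Comparison with $p_0$ gives $\|p_k-p_0\|\le k\eta=r/2$. Thus $p_k$ is a local minimizer on $G$, and $z_k^*:=\nabla\psi(y_k)$ satisfies $(x_0^*,-z_k^*)\in N_{2/k}(p_k;G)$. Moreover,
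$$\varphi(y)\ge\varphi(y_k)-\tfrac1k+\langle z_k^*,y-y_k\rangle\quad\text{for all }y\in Y.$$
So $\|z_k^*\|\le1$, and every weak\* cluster point of $(z_k^*)$ lies in $\partial\varphi(y_0)$. Pass to a subsequence that converges pointwise on $Z$, and let $y^*$ be one of its weak\* cluster points. $\square$

Below we discard finitely many terms so that $|x_k-x_0|<1/2$, and we take all radii $r_k$ smaller than $1/2$.

**Proposition 3.3.** *If $Y$ is finitely weak\* extensible, then $x_0^*\in D_M^*F(x_0,y_0)(y^*)$, where $y^*$ is given by Proposition 3.2.*

*Proof.* By (2), there are $0<r_k\to0$ such that
$$\langle(x_0^*,-z_k^*),p-p_k\rangle\le2\varepsilon_kr_k\quad\text{on }G_k:=\{p\in G\mid\|p-p_k\|\le r_k\}.$$
The sets $C_k:=\{(y-y_k)/r_k\mid(x,y)\in G_k\}$ are compact subsets of $Z$. Choose increasing finite-dimensional subspaces $E_k\subset Z$, with dense union, such that $E_k$ contains a $1/k$-net of $C_k$.

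Along a subsequence there are weak\* convergent functionals $y_k^*$ that equal $z_k^*$ on $E_k$. Their limit agrees with $y^*$ on $Z$. After adding to all of them one functional that vanishes on $Z$, we may assume that the limit is $y^*$. The $y_k^*$ are bounded, so
$$\alpha_k:=2\varepsilon_k+\max_{c\in C_k}|\langle y_k^*-z_k^*,c\rangle|\to0.$$

For $p_k^*:=(x_0^*,-y_k^*)$ we have $\langle p_k^*,p-p_k\rangle\le\alpha_kr_k$ on $G_k$. A maximizer $q_k$ of $\langle p_k^*,p-p_k\rangle-2\alpha_k\|p-p_k\|$ on $G_k$ therefore satisfies $\|q_k-p_k\|\le r_k/2$. Hence $p_k^*\in N_{2\alpha_k}(q_k;G)$. Since $q_k\to p_0$, we obtain $(x_0^*,-y^*)\in N_M(p_0;G)$. $\square$

In a Gelfand–Phillips space we have the following substitute for the extension.

**Proposition 3.4.** *Let $Y$ be a Gelfand–Phillips space. Let $f_k:\mathbb B\to Z$ be uniformly bounded and equicontinuous, and let $(u_k^*)$ be a bounded sequence in $Y^*$ that tends to zero pointwise on $Z$. For every $\varepsilon>0$ there are an infinite set $I\subset\mathbb N$ and a weak\* null sequence $(w_k^*)_{k\in I}$ in $Y^*$ with*
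$$|\langle w_k^*-u_k^*,f_k(u)\rangle|\le\varepsilon\quad\text{for all }u\in\mathbb B,\ k\in I.$$

*Proof.* For any bounded sequence $(w_k^*)$, the functions $w_k^*\circ f_k$ form a relatively compact subset of $C(\mathbb B)$, by the Arzelà–Ascoli theorem. In particular, $u_k^*\circ f_k\to\zeta$ uniformly along some infinite set $I_0$.

For an infinite set $J$, let $L(J)$ be the linear space of all uniform limits $\lim_{k\in J}w_k^*\circ f_k$, where $(w_k^*)_{k\in J}$ is weak\* null. If $J'\subset^*J$, then $L(J)\subset L(J')$.

Let $O_1,O_2,\dots$ be a base of the topology of $C(\mathbb B)$. Choose infinite sets $I_i\subset I_{i-1}$ so that $L(I_i)$ meets $O_i$ whenever such a choice is possible. Take an infinite $I\subset I_0$ with $I\subset^*I_i$ for all $i$. If $J\subset I$ is infinite and $L(J)$ meets $O_i$, then so do $L(I_i)$ and $L(I)$. Hence
$$L(J)\subset\operatorname{cl}L(I)\quad\text{for every infinite }J\subset I.\tag{3}$$

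It suffices to show that $\zeta\in\operatorname{cl}L(I)$. Suppose not. Then some signed measure $\nu$ on $\mathbb B$ annihilates $L(I)$ and satisfies $\int\zeta\,d\nu=1$. Put $v_k:=\int f_k\,d\nu\in Z$.

The set $\{v_k\mid k\in I\}$ is limited. Otherwise $|\langle w_k^*,v_k\rangle|\ge c>0$ on an infinite set $J\subset I$, for some weak\* null $(w_k^*)_{k\in J}$. After shrinking $J$, the functions $w_k^*\circ f_k$ converge to an element of $L(J)$ that is not annihilated by $\nu$, contrary to (3).

This set is therefore relatively compact in $Z$, and so $\langle u_k^*,v_k\rangle\to0$ along $I$. But $\langle u_k^*,v_k\rangle\to\int\zeta\,d\nu=1$, a contradiction. $\square$

*Proof of Theorem 3.1.* By Proposition 2.1, it is enough to show that
$$|x_0^*|\ge m(x_0)\quad\text{whenever }x_0^*\in\partial_Fg(x_0).\tag{4}$$
In case (i) this follows from Proposition 3.3, because $y_0\in V(x_0)$ was arbitrary.

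In case (ii), write $F(x)=\{f(x)\}$ and take the objects of Proposition 3.2. If $r_k>0$ tends to zero fast enough, the maps
$$f_k(u):=\big(f(x_k+r_ku)-f(x_k)\big)/r_k,\qquad u\in\mathbb B,$$
have a common Lipschitz constant $\ell$, and (2) gives
$$\langle z_k^*,f_k(u)\rangle-\langle x_0^*,u\rangle\ge-2(1+\ell)\varepsilon_k.$$

Fix $\varepsilon>0$. Apply Proposition 3.4 with $u_k^*:=z_k^*-y^*$, and put $y_k^*:=y^*+w_k^*$. For large $k\in I$, the function
$$u\mapsto\langle y_k^*,f_k(u)\rangle-\langle x_0^*,u\rangle+3\varepsilon|u|^2$$
is at least $\varepsilon$ on the unit sphere and vanishes at $0$. It therefore has an interior minimizer $u_k$. Thus $x_0^*-6\varepsilon u_k$ is a Fréchet subgradient of $y_k^*\circ f$ at $x_k':=x_k+r_ku_k$, and
$$(x_0^*-6\varepsilon u_k,-y_k^*)\in N_0((x_k',f(x_k'));G).$$
Along a subsequence on which $u_k$ converges, we get $d(x_0^*;D_M^*F(x_0,y_0)(y^*))\le6\varepsilon$. Since $\varepsilon$ is arbitrary and $V(x_0)=\{y_0\}$, (4) follows. $\square$

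**Remark 3.5.** In both cases the local criterion holds too. Let $\bar x\in S$, and suppose that $m(x)\ge\tau>0$ for all $x$ near $\bar x$ at which $g(x)$ is positive and small. Then Proposition 2.1 and (4) give $\tau d(x;S)\le[g(x)]^+$ near $\bar x$. If $\bar y$ is Pareto efficient, then $S=F^{-1}(\bar y)$. Since $[g(x)]^+\le d(\bar y;F(x))$, the map $F$ is then metrically subregular at $\bar x$ for $\bar y$.

## 4 Necessity: counterexamples at super efficient solutions

In our examples, the unit ball of $Y$ is the order interval $[-e,e]$ for some $e\in K$. Then $e\in\operatorname{int}K$, $\|e\|=1$ and $\Delta(y)=\min\{t\mid te-y\in K\}$. Consequently $\Delta(y+te)=\Delta(y)+t$, and
$$\langle y^*,e\rangle=1,\quad\langle y^*,y\rangle=\Delta(y),\quad\|y^*\|\le1\qquad\text{for }y^*\in\partial\Delta(y).\tag{5}$$
This is the case for $C(\Omega)$, $l^\infty$ and $L^\infty_{[0,1]}$ with the usual norm and order.

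Any Banach space can be put in this form. Write $Y=Y_0\oplus\mathbb Re$, where $Y_0$ is a closed hyperplane, and define for $w\in Y_0$
$$\|w+te\|:=\|w\|+|t|,\qquad K:=\{w+te\mid t\ge\|w\|\}.\tag{6}$$
Then $\Delta(w+te)=\|w\|+t$.

In the examples we take $\bar y=0$ and use the function $\theta(x):=\frac14\exp(-x^{-2})$, with $\theta(0):=0$. It satisfies $|\theta'|\le1/4$. We call $F:\mathbb R\rightrightarrows Y$ *flat* if, for some $c>0$,
$$F^{-1}(0)=\{0\},\qquad\|y\|\le c\Delta(y)\ \text{ on }F(\mathbb R),\qquad\theta(2^{-i})e\in F(2^{-i})\ \ (i\ge0).$$
The middle inequality extends to $\operatorname{cl}\operatorname{cone}F(\mathbb R)$, while $\Delta\le1$ on $\mathbb B_Y-K$. Thus $0$ is a super efficient value of a flat map. Moreover, $S=\{0\}$ and
$$g(2^{-i})\le d(0;F(2^{-i}))\le\theta(2^{-i}).$$
Hence $\sigma(F)=0$, and at $\bar x=0$ neither an error bound nor metric subregularity holds with any Hölder exponent.

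### 4.1 Compact-valued maps

**Theorem 4.1.** *For a Banach space $Y$, the following are equivalent.*

*(a) $Y$ is finitely weak\* extensible.*

*(b) Inequality (1) holds for every equivalent norm on $Y$, all $K$, $\bar y$ and $n$, and every u.s.c. map $F:\mathbb R^n\rightrightarrows Y$ with nonempty compact values.*

*(c) For every such map and every $K$ with nonempty interior, each Pareto efficient value $\bar y\in F(\bar x)$ satisfies the Fermat rule: $0\in D_M^*F(\bar x,\bar y)(y^*)$ for some $y^*\in K^+\setminus\{0\}$.*

In the next two propositions, $Y$ is not finitely weak\* extensible and carries the norm and cone (6).

**Proposition 4.2.** *There are $R>0$, finite-dimensional subspaces $E_k\subset Y_0$, vectors $v_k\in E_k$ and functionals $z_k^*\in\mathbb B_{Y^*}$ with the following properties.*

*(a) $\|v_k\|\le R$, $\langle z_k^*,v_k\rangle=1$, and $z_l^*=0$ on $E_k$ for $l>k$.*

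*(b) If $k_j\to\infty$ and $(y_j^*)$ is weak\* convergent, then along a subsequence there are uniformly bounded $u_j\in E_{k_j}$ with $\langle z_{k_j}^*,u_j\rangle=1$ and $\langle y_j^*,u_j\rangle\to0$.*

*Proof.* Take $E_k$ and $z_k^*$ that violate Definition 2.2. Small errors on $E_k$ have small Hahn–Banach extensions, so
$$\liminf_j\big\|(y_j^*-z_{k_j}^*)|_{E_{k_j}}\big\|>0\quad\text{whenever }k_j\to\infty\text{ and }(y_j^*)\text{ is weak}^*\text{ convergent}.\tag{7}$$
This property survives passing to a subsequence, enlarging the $E_k$, multiplying $(z_k^*)$ by a nonzero constant, and adding to it a norm convergent sequence.

First enlarge each $E_k$ so that it contains $e$. Pass to a subsequence and subtract a weak\* cluster point, so that $z_k^*\to0$ pointwise on the span of all the $E_k$. Now replace $E_k$ by $E_k\cap Y_0$. This preserves (7), because $\langle z_k^*,e\rangle\to0$, and redefining every $y_j^*$ to be zero at $e$, without change on $Y_0$, preserves weak\* convergence.

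Along a further subsequence, $z_k^*$ has norm at most $1/k$ on $E_1+\dots+E_{k-1}$. A perturbation of norm at most $1/k$ makes it vanish there. Rescale so that $\|z_k^*\|\le1$. By (7) with $y_j^*=0$, the norms of $z_k^*|_{E_k}$ are bounded away from zero once finitely many terms are discarded. This gives (a).

For (b), put $H_j:=E_{k_j}\cap\ker z_{k_j}^*$. If $\liminf_j\|y_j^*|_{H_j}\|>0$, choose bounded $h_j\in H_j$ with $\langle y_j^*,h_j\rangle=\langle y_j^*,v_{k_j}\rangle$, and take $u_j:=v_{k_j}-h_j$.

Otherwise, along a subsequence, $\|y_j^*|_{H_j}\|\to0$ and $\langle y_j^*,v_{k_j}\rangle\to\lambda$ for some $\lambda$. Each $w\in E_{k_j}$ equals $\langle z_{k_j}^*,w\rangle v_{k_j}+h$ with $h\in H_j$ and $\|h\|\le(1+R)\|w\|$. Hence $\|(y_j^*-\lambda z_{k_j}^*)|_{E_{k_j}}\|\to0$. By (7), $\lambda=0$, and we take $u_j:=v_{k_j}$. $\square$

**Proposition 4.3.** *There is a compact set $Q\subset Y$ containing $0$ such that $\|q\|\le3\Delta(q)$ on $Q$ and*
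$$-y^*\in N_M(0;Q)\ \Longrightarrow\ \langle y^*,e\rangle\le0.$$

*Proof.* Let $t_k:=1/k!$, and let $\lambda_k(t)$ be the length of $[0,t]\cap[t_{k+1},t_k]$. For $t\in[0,1]$, let $\Psi(t)$ consist of the sums
$$w=\sum_k\lambda_k(t)w_k,\qquad w_k\in E_k,\quad\|w_k\|\le k,$$
that satisfy $|\langle z_k^*,w\rangle|\ge\lambda_k(t)$ for all $k$. Put
$$Q:=\{6w-te\mid t\in[0,1],\ w\in\Psi(t)\}.$$
Since $\sum kt_k<\infty$, this is a continuous image of a closed subset of $[0,1]\times\prod_kk\mathbb B_{E_k}$. So $Q$ is compact, and it contains $0$.

If $t\in[t_{k+1},t_k]$, then $\lambda_k(t)+\lambda_{k+1}(t)\ge2t/3$. Thus $\|w\|\ge t/3$ on $\Psi(t)$, and (6) gives $\|q\|\le3\Delta(q)$ on $Q$.

We need two facts about $\Psi$. First, let $t\in[t_{k+1},t_k]$ and $w\in\Psi(t)$, and let $u\in E_k$ satisfy $\|u\|\le k$ and $\langle z_k^*,u\rangle=1$. With the sign chosen so that $\pm\langle z_k^*,w\rangle\ge0$, we have
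$$w\pm su\in\Psi(t+s)\quad\text{for }0\le s\le t_k-t.\tag{8}$$
Indeed, both sides of the $k$th constraint grow by $s$. The constraints with larger index do not change, and those with smaller index have right-hand side zero.

Second, for $k\ge2R$,
$$\bar w_k:=2\sum_{l>k}(t_l-t_{l+1})v_l\in\Psi(t_{k+1}),\qquad\|\bar w_k\|\le2Rt_{k+1}=o(t_k).\tag{9}$$
This holds because, for $l>k$, we have $\|2v_l\|\le l$ and $\langle z_l^*,\bar w_k\rangle\ge2(t_l-t_{l+1})-2Rt_{l+1}\ge t_l-t_{l+1}$.

Now let $-y_j^*\in N_{\varepsilon_j}(q_j;Q)$, where $q_j=6w_j-s_je\to0$, $w_j\in\Psi(s_j)$, $0<\varepsilon_j\to0$, and $y_j^*\to y^*$ weak\*. Then $s_j\to0$. After passing to a subsequence, there are two cases.

If all $s_j>0$, define $k_j$ by $s_j\in[t_{k_j+1},t_{k_j}[$, and take $u_j$ from Proposition 4.2(b). By (8), for large $j$ the set $Q$ contains a segment that starts at $q_j$ and has direction $d_j:=\pm6u_j-e$.

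If all $s_j=0$, then $q_j=0$. The sets $6\Psi(t_k)-t_ke$ shrink to $0$. We can therefore choose $k_j\to\infty$ so that $\langle-y_j^*,q\rangle\le2\varepsilon_j\|q\|$ on the set with index $k_j$. Take $u_j$ from Proposition 4.2(b). By (8) and (9), that set contains a point $t_{k_j}d_j$ with $d_j=\pm6u_j-e+o(1)$.

In both cases $(d_j)$ is bounded and $\langle-y_j^*,d_j\rangle\le2\varepsilon_j\|d_j\|$. The left-hand side tends to $\langle y^*,e\rangle$, so $\langle y^*,e\rangle\le0$. $\square$

*Proof of Theorem 4.1.* Theorem 3.1 shows that (a) implies (b). In the situation of (c), $g\ge0=g(\bar x)$ and $\bar y\in V(\bar x)$. Proposition 3.3 with $x_0^*=0$ then shows that (a) implies (c).

Suppose that (a) fails. Use the norm and cone (6), and put
$$F(x):=Q+\theta(x)e,\qquad x\in\mathbb R.$$
This map is Lipschitz and flat, and $V(x)=\{\theta(x)e\}$. By varying only $y$ in the definition of normals, we see that $x^*\in D_M^*F(x,\theta(x)e)(y^*)$ implies $-y^*\in N_M(0;Q)$. Every $y^*\in K^+\setminus\{0\}$ is positive at $e$, so this coderivative is empty for all such $y^*$. Thus (c) fails. Also $\mu(F)=+\infty$ while $\sigma(F)=0$, so (b) fails. $\square$

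### 4.2 Lipschitz maps with single or convex values

**Theorem 4.4.** *A Banach space $Y$ is a Gelfand–Phillips space if and only if (1) holds for every equivalent norm on $Y$, all $K$, $\bar y$ and $n$, and every locally Lipschitz single-valued map from $\mathbb R^n$ into $Y$.*

We give the construction for convex values, since Section 5 needs it in that form.

**Proposition 4.5.** *Let the unit ball of $Y$ be $[-e,e]$. Suppose that $U_k\subset R\mathbb B_Y$ are nonempty compact convex sets such that*

*(i) $\Delta\ge2$ on $\operatorname{conv}(U_k\cup U_{k+1})$ for all $k$;*

*(ii) $\limsup_j\min_{u\in U_{k_j}}\langle y_j^*,u\rangle\le0$ whenever $k_j\to\infty$ and $(y_j^*)$ is weak\* convergent.*

*Then there is a flat Lipschitz map $F:\mathbb R\rightrightarrows Y$ with nonempty compact convex values and $\mu(F)\ge1/2$. If the $U_k$ are singletons or polytopes, so are the values of $F$.*

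*Proof.* Put $t_1:=1$ and $t_{k+1}:=t_k\exp(-8Rk)$. For $t\in[t_{k+1},t_k]$, let
$$\beta(t):=\frac{\log(t/t_{k+1})}{8Rk},\qquad\Phi(t):=t\big(\beta(t)U_k+(1-\beta(t))U_{k+1}-e\big).$$
For $t\le0$, let $\Phi(t):=\{-te\}$. The definitions of $\Phi$ agree at the points $t_k$, and by (i),
$$|t|\le\Delta(y)\le\|y\|\le(R+1)|t|\quad\text{for }y\in\Phi(t).\tag{10}$$

Over $[t_{k+1},t_k]$, the graph of $\Phi$ is the union of the arcs $\gamma(t)=t(\beta(t)a+(1-\beta(t))b-e)$ with $a\in U_k$ and $b\in U_{k+1}$. They satisfy
$$\gamma'(t)=\frac{\gamma(t)}t+\frac{a-b}{8Rk},\qquad\Big\|\frac{a-b}{8Rk}\Big\|\le\frac1{4k}.\tag{11}$$
In particular, $\Phi$ is Lipschitz on $]-\infty,1]$.

Define $\rho(x):=x$ for $x\le0$, $\rho(x):=1-x$ for $x\ge1$, and
$$\rho(x):=(-1)^i\,d(x;\{2^{-i-1},2^{-i}\})\quad\text{for }x\in[2^{-i-1},2^{-i}],\ i\ge0.$$
Then $\rho\le1/4$, and $|\rho|$ is the distance to the zero set of $\rho$. Near each point $2^{-i}$, the function $\rho$ is affine with slope $\pm1$. Put
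$$F_0(x):=\Phi(\rho(x)),\qquad F(x):=F_0(x)+\theta(x)e.$$
The map $F$ is Lipschitz, and it is flat by (10).

Adding the smooth map $\theta(\cdot)e$ shifts the coderivative by $\theta'(x)\langle y^*,e\rangle$ [14, Theorem 1.62], and it does not change $\partial\Delta$. By (5), it is therefore enough to prove that $|x^*|\ge3/4$ whenever
$$x\ne0,\qquad y\in F_0(x),\qquad y^*\in\partial\Delta(y),\qquad x^*\in D_M^*F_0(x,y)(y^*).$$

Take $(x_j^*,-y_j^*)\in N_{\varepsilon_j}((x_j,y_j);\operatorname{gr}F_0)$ as in the definition of the normal cone, and write $s:=\rho(x)$ and $s_j:=\rho(x_j)$. If an arc in the graph leaves $(x_j,y_j)$ with velocity $(\xi,\eta_j)$, then
$$\xi x_j^*\le\langle y_j^*,\eta_j\rangle+\varepsilon_j(|\xi|+\|\eta_j\|).\tag{12}$$
We pass to subsequences freely.

*Case $s\ne0$.* Choose $\xi=\pm1$ so that $|\rho|$ decreases at unit rate from $x_j$ in direction $\xi$. If $s<0$, then $\eta_j=-e$ is admissible, and (12) gives $\xi x^*\le-1$.

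If $s>0$, then by (11) we may take $\eta_j=-y_j/s_j-d_j$ with $\|d_j\|\le1/4$. Only finitely many $U_k$ are involved, so we may assume that $(d_j)$ converges in norm. Now (5), (10) and (12) give
$$\xi x^*\le-\Delta(y)/s+1/4\le-3/4.$$

*Case $s=0$.* Here $\rho$ is affine near $x$. Let $\xi=\pm1$ be its slope. If all $s_j<0$, take $\eta_j=-e$ to get $\xi x^*\le-1$.

If all $s_j>0$, then (11) allows $\eta_j=y_j/s_j+o(1)$. Since $\Phi(s_j)$ is convex, the velocity $(0,y'-y_j)$ is also admissible for every $y'\in\Phi(s_j)$. The two resulting instances of (12) give
$$\xi x_j^*\le\frac1{s_j}\min_{y'\in\Phi(s_j)}\langle y_j^*,y'\rangle+o(1).\tag{13}$$

If all $s_j=0$, then $y_j=0$. The definition of $N_{\varepsilon_j}$ and (10) then give (13) directly, with $s_j$ replaced by sufficiently small positive numbers tending to zero.

By (ii) and (5), the upper limit of the right-hand side of (13) is at most $-1$. So $\xi x^*\le-1$ in these two situations as well. $\square$

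*Proof of Theorem 4.4.* One implication is Theorem 3.1(ii). For the other, suppose that $Y$ is not a Gelfand–Phillips space, and use the norm and cone (6).

Take a normalized, weakly null, limited sequence $(v_k)$. Its components along $e$ tend to zero, so we may assume that $v_k\in Y_0$. Along a subsequence, some norming functional of $v_k$ has modulus at most $1/4$ at $v_{k+1}$. For $\beta\in[0,1]$ we then have
$$\|\beta v_k+(1-\beta)v_{k+1}\|\ge\max\{\beta-\tfrac14,\,1-2\beta\}\ge\tfrac16.$$
Since $\Delta$ equals the norm on $Y_0$, the sets $U_k:=\{12v_k\}$ satisfy (i) of Proposition 4.5. They satisfy (ii) because $(v_k)$ is weakly null and limited. The resulting single-valued Lipschitz map has $\sigma(F)=0$ and $\mu(F)\ge1/2$. $\square$

**Example 4.6.** In $l^\infty$, let $U_k$ consist of four times the $k$th unit vector. In $L^\infty_{[0,1]}$, use four times the indicators of disjoint intervals. Phillips's lemma gives (ii). Thus (1) fails in both spaces for a Lipschitz curve, with the usual norm and order.

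**Corollary 4.7.** *For a $\sigma$-order complete Banach lattice $Y$, each of the conditions in Theorems 4.1 and 4.4 is equivalent to order continuity of the norm.*

*Proof.* If the norm is order continuous, apply Proposition 2.3. Otherwise $Y$ contains a copy of $l^\infty$ [13, Proposition 1.a.7], so it is not a Gelfand–Phillips space. $\square$

## 5 A space that separates the set-valued and the single-valued case

**Theorem 5.1.** *There is a compact Hausdorff space $\Omega$ such that $Y=C(\Omega)$, with the supremum norm and the pointwise order, has the following properties.*

*(a) $Y$ is a Gelfand–Phillips space. Hence (1) holds for all locally Lipschitz single-valued maps from $\mathbb R^n$ into $Y$.*

*(b) There is a flat Lipschitz map $F:\mathbb R\rightrightarrows Y$, whose values are polytopes, with $\mu(F)\ge1/2$ and $\sigma(F)=0$.*

We use two known combinatorial results. The first is the base tree theorem of Balcar, Pelant and Simon [2], together with the inequality $\mathfrak h\le\mathfrak s$ between the distributivity number and the splitting number; see [3, Section 6]. It provides a family $\mathcal T$ of infinite subsets of $\mathbb N$ with three properties.

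- (T1) For every infinite $I\subset\mathbb N$, there is $T\in\mathcal T$ with $T\subset^*I$.
- (T2) For $J,T\in\mathcal T$, either $J\cap T$ is finite, or $J\subset^*T$, or $T\subset^*J$.
- (T3) For each $T\in\mathcal T$, fewer than $\mathfrak s$ sets $J\in\mathcal T$ satisfy $T\subset^*J$.

By the definition of $\mathfrak s$, any family of fewer than $\mathfrak s$ sequences of zeros and ones converges along a common subsequence. No additional set-theoretic axiom is needed.

The second is Rosenthal's lemma [8, Chapter VII]. Let $(\nu_k)_{k\in I}$ be a bounded infinite sequence of finitely additive measures on all subsets of a countable set, let the sets $\Gamma_k$ be disjoint, and let $\varepsilon>0$. Then there is an infinite $I'\subset I$ with
$$|\nu_k|\Big(\bigcup_{l\in I'\setminus\{k\}}\Gamma_l\Big)<\varepsilon\quad\text{for all }k\in I'.\tag{14}$$

We now define the space. Let $\Gamma$ be the disjoint union of the cubes $\Gamma_k:=\{0,1\}^k$, $k\ge1$. For an infinite set $J=\{n_1<n_2<\cdots\}$, put
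$$A_J:=\bigcup_{i\ge1}\{\gamma\in\Gamma_{n_{i+2}}\mid\gamma(n_i)\ne\gamma(n_{i+1})\}.$$
This set contains exactly half of $\Gamma_k$ for $k\in J\setminus\{n_1,n_2\}$, and it misses the other cubes.

Let $Y$ be the closed subalgebra of $l^\infty(\Gamma)$ generated by the constants, by $c_0(\Gamma)$ and by the indicators of the sets $A_J$, $J\in\mathcal T$. As an ordered Banach space, $Y$ is of the form $C(\Omega)$.

**Proposition 5.2.** *Every sequence in $\Gamma$ has a subsequence along which all functions in $Y$ converge.*

*Proof.* Unless there is a constant subsequence, we can extract one of the form $(\gamma_k)_{k\in I}$ with $\gamma_k\in\Gamma_k$. Colour each pair $j<k$ of elements of $I$ by $\gamma_k(j)$. By Ramsey's theorem, we may assume that all pairs have the same colour. Choose $T\in\mathcal T$ with $T\subset^*I$, and let $J\in\mathcal T$.

If $J\cap T$ is finite, then $\gamma_k\notin A_J$ for all large $k\in T$. The same is true if $J\subset^*T$. Indeed, when $k=n_{i+2}$ is large, both $n_i$ and $n_{i+1}$ belong to $I$, so $\gamma_k(n_i)=\gamma_k(n_{i+1})$.

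By (T2) and (T3), fewer than $\mathfrak s$ sets $J$ remain. For these sets, the sequences $1_{A_J}(\gamma_k)$ converge along a common infinite subset of $T\cap I$. All generators of $Y$ converge along this subsequence, and hence so do all functions in $Y$. $\square$

Let $W_k\subset c_0(\Gamma)$ be the polytope of functions that vanish outside $\Gamma_k$, take values in $[0,1]$, and have mean $1/2$ on $\Gamma_k$.

**Proposition 5.3.** *If $k_j\to\infty$ and $(y_j^*)$ is weak\* convergent in $Y^*$, then*
$$\limsup_j\min_{w\in W_{k_j}}\langle y_j^*,w\rangle\le0.$$

*Proof.* Suppose not, and let $y^*$ be the limit of $(y_j^*)$. The restriction of $y^*$ to $c_0(\Gamma)$ belongs to $l^1(\Gamma)$, so $\max_{w\in W_k}|\langle y^*,w\rangle|\to0$. After subtracting $y^*$ and reindexing, we obtain $\varepsilon>0$, an infinite set $I$ and a weak\* null sequence $(w_k^*)_{k\in I}$ with $w_k^*\ge2\varepsilon$ on $W_k$.

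Extend $w_k^*$ to $l^\infty(\Gamma)$ with the same norm, and let $\nu_k$ be the corresponding finitely additive measure. Take $I'$ as in (14), and $J\in\mathcal T$ with $J\subset^*I'$. The indicator $y$ of $A_J\cap\bigcup_{l\in I'}\Gamma_l$ differs from $1_{A_J}$ at finitely many points, so $y\in Y$.

For all large $k\in J$, the function $y1_{\Gamma_k}$ belongs to $W_k$. Hence $\langle w_k^*,y\rangle\ge2\varepsilon-\varepsilon=\varepsilon$ by (14). This is impossible for a weak\* null sequence. $\square$

*Proof of Theorem 5.1.* (a) We follow Drewnowski's argument [9]. Let $A\subset Y$ be limited, and consider on $\Gamma$ the pseudometric
$$d_A(\gamma,\gamma'):=\sup_{y\in A}|y(\gamma)-y(\gamma')|.$$
By Proposition 5.2, every sequence of evaluations at points of $\Gamma$ has a weak\* convergent subsequence. This subsequence converges uniformly on $A$, so $(\Gamma,d_A)$ is totally bounded. The functions in $A$ are uniformly bounded and Lipschitz of rank 1 for $d_A$. By the Arzelà–Ascoli theorem, $A$ is relatively compact. The statement about (1) follows from Theorem 3.1(ii).

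(b) In this space $\Delta(y)=\sup_\Gamma y$, which is at least $1/4$ on $\operatorname{conv}(W_k\cup W_{k+1})$. Together with Proposition 5.3, this shows that the polytopes $U_k:=8W_k$ satisfy the assumptions of Proposition 4.5. $\square$

**Remark 5.4.** Suppose that, for every separable subspace $Z$ of a Banach space, each weak\* convergent sequence in $Z^*$ has a subsequence with weak\* convergent extensions. This is the separable weak\* extensibility of [6], and it implies the condition of Definition 2.2. By Theorems 4.1 and 5.1, the Gelfand–Phillips property implies neither of them. Other $C(\Omega)$ examples concerning the Gelfand–Phillips property are given by Schlumprecht [18].
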